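# Graph Coarsening by Merging Similar Nodes: Sharp Spectral Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to shrink a graph is to repeatedly merge two nodes whose normalized edge weights are close in $\ell_1$. The multilevel graph coarsening algorithm (MGC) of Jin, Loukas and JaJa works in this way, and its stated guarantee is linear in the sum of the $\ell_1$ distances. We determine the true worst case on weighted graphs. The linear guarantee fails on a path with five nodes: one merge at distance $\epsilon$ can give full spectral distance $\sqrt{2\epsilon}$, and never gives more. Over many merges, however, the error in each eigenvalue accumulates very slowly. After $m$ merges, each at distance at most $\epsilon$ in the current coarse graph, every normalized Laplacian eigenvalue has moved by $O(\sqrt\epsilon\,\log^{1/4}(m+2))$, whatever the weights and the order of the merges. We construct connected weighted graphs on which MGC attains this rate, capped at a constant, under every tie-breaking rule. We also obtain bounds that match up to absolute constants for the full and partial spectral distances, for all $\epsilon\le1$, all $m\ge3$ and every target size of at least four.

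## 1 INTRODUCTION

Coarsening replaces a large graph by a small one whose nodes are groups of original nodes. Jin et al. (2020) measure the damage by a *spectral distance*, which compares the normalized Laplacian eigenvalues of the two graphs. They observe that nodes with identical normalized edge weights can be merged without loss. They therefore take the $\ell_1$ distance between these weight vectors as the *cost* of a merge, and their algorithm MGC always merges a cheapest pair.

The rule is attractive because it needs no eigenvectors. Its justification is their Proposition 4.2 and Corollary 5.1. These state that reducing $N$ nodes to $n$ by merges of costs $\epsilon_s$ gives full spectral distance at most $N\sum_s\epsilon_s$ and partial spectral distance at most $n\sum_s\epsilon_s$. When all costs are about $\epsilon$, both bounds become trivial after about $1/\epsilon$ merges.

We ask what cheap merges really guarantee. Let $m=N-n$ and

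$$\Phi(\epsilon,t)=\min\{1,\ \sqrt\epsilon\,\ln^{1/4}(2+t)\}.$$

For weighted graphs with loops allowed, $n\ge4$, $m\ge3$ and costs at most $\epsilon\le1$, the answer is as follows.

| Quantity | Bound stated by Jin et al. | Worst case, up to absolute constants |
|---|---|---|
| Full spectral distance | $Nm\epsilon$ | $m\sqrt\epsilon$ |
| Partial spectral distance | $nm\epsilon$ | $\min(n,m)\,\Phi(\epsilon,m/n)$ |
| Largest eigenvalue error | $m\epsilon$ (implicit in their proof) | $\Phi(\epsilon,m)$ |

This paper makes four contributions.

- We give a counterexample to the linear bounds and prove the exact replacement $\sum_s\sqrt{2\epsilon_s}$ for the full distance.
- We prove the upper bounds in the table for every sequence of merges. In particular, costs of size $o(1/\sqrt{\log N})$ preserve every eigenvalue up to $o(1)$, however many merges are made.
- We prove the matching lower bounds for MGC itself, on connected graphs. The threshold $1/\sqrt{\log N}$ is therefore sharp.
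- We show that it is essential to update the costs. If they are measured only in the original graph, the worst eigenvalue error is of order $\min\{1,\sqrt{m\epsilon}\}$.

## 2 RELATED WORK

Apart from Jin et al. (2020), the closest work is that of Brissette et al. (2022). They measure all costs in the original graph and derive the eigenvalue bound $m(m+1)\epsilon/2$ from the single-merge bound of Jin et al. Our five-node example also contradicts that statement, and Proposition 5.3 gives its sharp replacement. Tran et al. (2024) use a similar perturbation argument for token merging in transformers, with a hypothesis on unnormalized rows.

Other guarantees rest on spectral information. Loukas (2019) controls a prescribed eigenspace, with errors that compound from level to level. Chen et al. (2023) bound a Gromov–Wasserstein distance by eigenvalue differences. For Markov chains, Michel and Siegle (2024) bound the error in state distributions caused by an almost lumpable partition. We know of no earlier eigenvalue bound in terms of the $\ell_1$ costs that grows sublinearly in $m$, and of no earlier matching lower bound.

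Our upper bound borrows its tools from harmonic analysis. The error operator is split into two paraproducts, by a telescoping identity like the one used for the twisted paraproduct (Kovač, 2012). We then interpolate between an $L^1$ bound and a bounded mean oscillation estimate, in the spirit of Fefferman and Stein (1972). The proof uses the classical Carleson embedding and Marcinkiewicz level-set arguments. We give these in full, since merge trees can be arbitrarily unbalanced.

## 3 PRELIMINARIES

A graph $\mathcal G$ has a set $V$ of $N$ nodes and a symmetric nonnegative weight matrix $W$. Loops are allowed, and all degrees $d(v)=\sum_{v'}W(v,v')$ are positive. For sets of nodes, write $d(A)=\sum_{v\in A}d(v)$ and $w(A,B)=\sum_{v\in A,v'\in B}W(v,v')$.

### 3.1 Graph Coarsening

A partition $\mathcal P$ of $V$ defines a coarse graph. Its nodes, called supernodes, are the parts of $\mathcal P$, and its weights are $w(A,B)$. The *cost* of a pair $A,B\in\mathcal P$ is

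$$\sum_{C\in\mathcal P}\left|\frac{w(A,C)}{d(A)}-\frac{w(B,C)}{d(B)}\right|\in[0,2].$$

A *merge sequence* starts from the partition $\mathcal P_0$ into singletons. For $s=1,\dots,m$, it forms $\mathcal P_s$ by replacing two parts $A_s,B_s$ of $\mathcal P_{s-1}$ with their union. We write $\epsilon_s$ for the cost of this pair in $\mathcal P_{s-1}$. The final graph $\mathcal G_c$ has $n=N-m$ nodes.

A *run of MGC* is a merge sequence that always picks a cheapest pair, with ties broken arbitrarily. Jin et al. search only among pairs within two hops. All other pairs cost exactly 2, so this restriction has no effect on our examples.

### 3.2 Spectral Distances

Let $\lambda$ and $\lambda_c$ be the normalized Laplacian spectra of $\mathcal G$ and $\mathcal G_c$, in nondecreasing order. The lifted spectrum $\lambda_l$ is $\lambda_c$ with $m$ additional eigenvalues equal to 1, again sorted. If $k$ eigenvalues of $\mathcal G_c$ are less than 1, the distances of Jin et al. are

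$$SD_{\rm full}=\sum_{i=1}^N|\lambda(i)-\lambda_l(i)|,\qquad SD_{\rm part}=\sum_{i\le k\ \text{or}\ i>k+m}|\lambda(i)-\lambda_l(i)|.$$

The second sum has $n$ terms. We also use $SD_\infty=\max_i|\lambda(i)-\lambda_l(i)|$.

### 3.3 The Error Operator

Inner products and norms of functions on $V$ are weighted by degree, so $\|f\|_p^p=\sum_vd(v)|f(v)|^p$. We write $f_A$ for the degree-weighted average of $f$ on $A$. The operator $T=D^{-1}W$, with $D$ the degree matrix, is self-adjoint and has eigenvalues $1-\lambda(i)$.

Let $\Pi_s$ be the orthogonal projection that averages over the parts of $\mathcal P_s$. Both $T$ and $\Pi_s$ are contractions in every $p$-norm. On the range of $\Pi_s$, the operator $\Pi_sT\Pi_s$ is the random walk operator of the $s$-th coarse graph. Hence $\Pi_mT\Pi_m$ has eigenvalues $1-\lambda_l(i)$. Define

$$E=T-\Pi_mT\Pi_m,$$

and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. It has rank at most $2m$, and norm at most 2 in every $p$-norm.

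The Lidskii–Mirsky inequality (Bhatia, 1997, Chapters III and IV) states that any $k$ absolute differences between corresponding ordered eigenvalues of two self-adjoint matrices sum to at most the $k$ largest singular values of their difference. In our setting it reads

$$\sum_{i\in I}|\lambda(i)-\lambda_l(i)|\le\sum_{j\le|I|}\sigma_j\qquad\text{for every } I\subseteq\{1,\dots,N\}.\tag{1}$$

## 4 SPECTRAL DISTANCE OF MERGE SEQUENCES

We first find the exact effect of one merge. We then study how the effects of many merges combine.

### 4.1 The Effect of One Merge

**Example.** For $k\ge2$ and $0<\delta<2$, the *spider* $\mathrm{Sp}(k,\delta)$ has nodes $o,a_1,\dots,a_k,u_1,\dots,u_k$ and edges

$$W(a_i,o)=1-\delta/2,\qquad W(a_i,u_i)=\delta/2.$$

Each pair $a_i,a_j$ costs $\delta$. Let $\mu=\pm\sqrt{\delta/2}$ and $\sum_i\alpha_i=0$. The function with values $0,\alpha_i,\alpha_i/\mu$ at $o,a_i,u_i$ is an eigenvector of $T$ with eigenvalue $\mu$. So $T$ has eigenvalues $\pm\sqrt{\delta/2}$, each $k-1$ times. As the graph is bipartite, the remaining three are $1,0,-1$.

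The spider $\mathrm{Sp}(2,\epsilon)$ is a path on five nodes. Merging $a_1$ and $a_2$, as MGC does when $\epsilon<1$, leaves a star. Thus

$$\lambda=\big(0,\ 1-\sqrt{\epsilon/2},\ 1,\ 1+\sqrt{\epsilon/2},\ 2\big),\qquad\lambda_l=(0,1,1,1,2).$$

This gives $SD_{\rm full}=\sqrt{2\epsilon}$ and $SD_{\rm part}=SD_\infty=\sqrt{\epsilon/2}$.

For $\epsilon<1/32$, both bounds in Proposition 4.2 of Jin et al. are violated. Their proof bounds $|W(i,a)-W(i,b)|/d(i)$ by $\epsilon$ for the merged pair $a,b$. Here that quantity equals 1 at $i=u_1$.

The example is the worst possible.

**Proposition 4.1.** *Every merge sequence satisfies*

$$SD_{\rm full}\le\sum_{s=1}^m\sqrt{2\epsilon_s}.$$

*For any prescribed costs $\epsilon_s\in(0,2)$, equality holds for some graph and merge sequence.*

*Proof.* Given in Appendix A. ∎

### 4.2 Accumulation over Many Merges

The total error can thus add up exactly. It cannot, however, concentrate on a few eigenvalues. Put $h_s=d(A_s)d(B_s)/(d(A_s)+d(B_s))$ and define $\eta\ge0$ by

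$$\eta^2=\max\Big\{\max_s\epsilon_s^2,\ \ \max_S\frac1{d(S)}\sum_{s:\,A_s\cup B_s\subseteq S}h_s\epsilon_s^2\Big\},$$

where $S$ ranges over the supernodes formed during the sequence.

**Theorem 4.2.** *Every merge sequence satisfies $SD_\infty\le\sigma_1\le250\sqrt\eta$.*

*Proof.* Given in Appendix B. ∎

The number $\eta$ can be maintained with a constant number of extra operations per merge. The costs enter it through a sum of squares, and an entropy argument shows that the weights $h_s/d(S)$ sum to at most $\frac12\ln|S|$. So $\eta=O(\epsilon\sqrt{\log N})$ when all costs are at most $\epsilon$. The square root in Theorem 4.2 then produces the exponent $1/4$.

The partial distance requires a bound on every singular value.

**Theorem 4.3.** *If every merge costs at most $\epsilon$, then for $1\le j\le\min(N,2m)$,*

$$\sigma_j\le1000\,\sqrt\epsilon\,\Big(1+\tfrac12\ln\frac{6m}{j}\Big)^{1/4}.$$

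*Consequently, for an absolute constant $C$,*

$$SD_\infty\le C\,\Phi(\epsilon,m),\qquad SD_{\rm part}\le C\min(n,m)\,\Phi(\epsilon,m/n).$$

*Proof.* Given in Appendix C. ∎

At a fixed coarsening ratio $n/N$, each term of the partial distance is therefore $O(\sqrt\epsilon)$ on average, independently of the size of the graph.

## 5 LOWER BOUNDS FOR ALGORITHMS

The bounds above allow any order of merges. One might hope that the greedy order does better. We show that it does not, and then consider what happens when costs are not updated.

### 5.1 Multilevel Graph Coarsening

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $m\ge3$ and $0<\epsilon\le1$. For each of the inequalities*

$$SD_\infty\ge c\,\Phi(\epsilon,m),\qquad SD_{\rm part}\ge c\min(n,m)\,\Phi(\epsilon,m/n),\qquad SD_{\rm full}\ge c\,m\sqrt\epsilon,$$

*there is a connected weighted graph with loops on $n+m$ nodes on which every run of MGC with target size $n$ satisfies the inequality and uses only merges of cost at most $\epsilon$.*

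*Proof.* Given in Appendix E. ∎

**Construction.** The main component is a bipartite graph $\mathcal H(\ell,\delta)$, defined for integers $\ell\ge1$ and $0<\delta\le1/2$. A node $u$ carries a signal that MGC averages away over $\ell$ levels of merges. A set $Y$ of label nodes forces MGC to follow those levels.

Let $\rho=\delta/2$ and $Y=(\{\pm1\}^2)^\ell$, and write $y=((c_t,e_t))_{t\le\ell}$. For a word $x\in\{\pm1\}^j$ with $0\le j\le\ell$, set $x_0=1$ and define a product distribution on $Y$ by

$$Q_x(y)=4^{-\ell}\prod_{t=1}^j\big(1+\rho\,x_te_t\,\mathbf 1[c_t=x_{t-1}]\big).$$

For words of full length, define the signal

$$g(x)=\gamma\Big(1+\sin\big(\theta\textstyle\sum_{t=1}^\ell x_t\big)\Big),\qquad\theta=\dfrac{\pi}{4\sqrt\ell},\qquad\gamma=\min\Big\{\dfrac18,\dfrac{\delta\sqrt\ell}{128}\Big\}.$$

The sides of $\mathcal H(\ell,\delta)$ are $X=Y\times\{\pm1\}^\ell$ and $Y\cup\{u,z\}$. We call $\tau$ the *tag* of $v=(\tau,x)\in X$, and set

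$$W(v,y)=\tfrac12\big((1-\delta)Q_x(y)+\delta\,\mathbf 1[y=\tau]\big),\qquad W(v,u)=g(x),\qquad W(v,z)=\tfrac12-g(x).$$

Every node of $X$ has degree 1, and the graph has $8^\ell+4^\ell+2$ nodes.

**Analysis.** For $\delta<2$, call a connected bipartite graph *$\delta$-collapsible* if every run of MGC with target size 2 uses only merges of cost at most $\delta$. Pairs on opposite sides cost 2, so such a run ends with the two sides as its supernodes.

**Proposition 5.2.** *The graph $\mathcal H(\ell,\delta)$ is $\delta$-collapsible, and*

$$1-\lambda(2)\ge\tfrac1{20}\min\{1,\sqrt\delta\,\ell^{1/4}\}.$$

*Proof.* Given in Appendix D. ∎

After the collapse we have $\lambda_l(2)=1$. Taking $\ell\approx\delta^{-2}$ shows that merges of cost $O(1/\sqrt{\log N})$ can move an eigenvalue by a constant.

### 5.2 Coarsening without Updating the Costs

Under the hypothesis of Brissette et al. (2022), the error accumulates polynomially in $m$. The next statement concerns that hypothesis, and not their particular rule for selecting pairs.

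**Proposition 5.3.** *Suppose that the supernodes are the components of a forest of $m$ pairs of nodes, each pair having cost at most $\epsilon$ in the original graph. Then $SD_\infty\le2\sqrt{2m\epsilon}$. For all $m\ge1$ and $0<\epsilon\le1$, some such coarsening of a connected weighted graph has $SD_\infty\ge\sqrt{\min\{1,m\epsilon\}/12}$.*

*Proof.* Given in Appendix F. ∎

A constant error thus needs only about $1/\epsilon$ merges when costs are not updated, against $\exp(\Theta(1/\epsilon^2))$ merges when they are.

## 6 CONCLUSION

We have determined, up to absolute constants, how much spectral error merges of bounded $\ell_1$ cost can cause in a weighted graph. One merge can be more harmful than was previously stated, while the error in each eigenvalue grows only as the fourth root of the logarithm of the number of merges. MGC attains the worst case, so no analysis of it in terms of $N$, $n$ and $\epsilon$ alone can give better rates. The constants in Theorems 4.2, 4.3 and 5.1 are not optimized. Our lower bounds use weights, and we leave open whether they hold for simple unweighted graphs.

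---

# Supplementary Material

## A Proof of Proposition 4.1

Consider first a single merge of nodes $a,b$ at cost $\epsilon$. Put

$$h=\frac{d(a)d(b)}{d(a)+d(b)},\qquad\psi=\sqrt h\Big(\frac{\mathbf 1_a}{d(a)}-\frac{\mathbf 1_b}{d(b)}\Big),\qquad q(v)=\frac{W(a,v)}{d(a)}-\frac{W(b,v)}{d(b)}.$$

Then $\psi$ is a unit vector, $I-\Pi_1$ is the projection onto it, and $T\psi(v)=\sqrt h\,q(v)/d(v)$.

The positive and negative parts of $q$ each sum to $\epsilon/2$. Moreover, $-1/d(b)\le q(v)/d(v)\le1/d(a)$. Therefore

$$\|T\psi\|_2^2=h\sum_v\frac{q(v)^2}{d(v)}\le h\,\frac\epsilon2\Big(\frac1{d(a)}+\frac1{d(b)}\Big)=\frac\epsilon2.$$

Write $T\psi=\alpha\psi+\beta\varphi$, where $\varphi$ is a unit vector orthogonal to $\psi$. The operator $T-\Pi_1T\Pi_1$ has matrix $\begin{pmatrix}\alpha&\beta\\\beta&0\end{pmatrix}$ on the span of $\psi,\varphi$ and vanishes on the orthogonal complement. Its nuclear norm is

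$$\sqrt{\alpha^2+4\beta^2}\le2\|T\psi\|_2\le\sqrt{2\epsilon}.$$

Applied to each intermediate graph, this shows that $\Pi_{s-1}T\Pi_{s-1}-\Pi_sT\Pi_s$ has nuclear norm at most $\sqrt{2\epsilon_s}$. These operators sum to $E$, so (1) gives the bound.

For equality, take the disjoint union of the spiders $\mathrm{Sp}(2,\epsilon_s)$ and merge $a_1$ with $a_2$ in each. ∎

## B Proof of Theorem 4.2

A *hierarchy* on $V$ is a partition of $V$ into *roots*, each of which is split recursively in two until only singletons remain. All sets that occur are *cells*. A merge sequence defines a hierarchy whose roots are the final supernodes.

For a cell $S$ with children $A,B$ and a function $F$, put

$$h_S=\frac{d(A)d(B)}{d(S)},\qquad\hat F_S=\sqrt{h_S}\,(F_A-F_B).$$

Sums involving these quantities run over non-singleton cells. We have $\hat F_S^2=d(A)F_A^2+d(B)F_B^2-d(S)F_S^2$. Hence $\sum_S\hat F_S^2=\|F\|_2^2$ whenever $F$ has average zero on every root.

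### B.1 A fourth moment inequality

**Lemma B.1.** *Let $F$ have average zero on every root. Suppose that $|F_A-F_B|\le\omega$ for all siblings $A,B$, and that $\sum_{S'\subseteq S}\hat F_{S'}^2\le\omega^2d(S)$ for every cell $S$. Then $\|F\|_4^2\le6\omega\|F\|_2$.*

*Proof.* Fix a cell $S$ with children $A,B$. Let $\xi$ equal $F_A-F_S$ with probability $d(A)/d(S)$, and $F_B-F_S$ otherwise. Then $\mathbb E\xi=0$, $|\xi|\le\omega$ and $d(S)\mathbb E\xi^2=\hat F_S^2$. Using $4|F_S\xi^3|\le2F_S^2\xi^2+2\xi^4$, we get

$$d(A)F_A^4+d(B)F_B^4-d(S)F_S^4=d(S)\,\mathbb E[6F_S^2\xi^2+4F_S\xi^3+\xi^4]\le(8F_S^2+3\omega^2)\hat F_S^2.$$

The left side telescopes when summed over $S$, so

$$\|F\|_4^4\le8\sum_SF_S^2\hat F_S^2+3\omega^2\|F\|_2^2.$$

Let $F^*(v)=\max_{S\ni v}|F_S|$, where the maximum is over all cells. The averages along the hierarchy form a martingale, so Doob's $L^2$ maximal inequality gives $\|F^*\|_2\le2\|F\|_2$ (Doob, 1953).

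For $t>0$, the maximal cells with $|F_S|>t$ partition $\{F^*>t\}$. Applying the hypothesis to these cells gives

$$\sum_{S:\,|F_S|>t}\hat F_S^2\le\omega^2\,d(\{F^*>t\}).$$

Integrating against $2t\,dt$ yields $\sum_SF_S^2\hat F_S^2\le\omega^2\|F^*\|_2^2\le4\omega^2\|F\|_2^2$. Thus $\|F\|_4^4\le35\omega^2\|F\|_2^2$. ∎

### B.2 An interpolation inequality

The next lemma needs an $L^1$ bound only for the symmetric part of the operator.

**Lemma B.2.** *Let $a,b>0$, and let $K$ be a linear operator on functions on $V$ such that, for all $g$,*

$$\|(K+K^*)g\|_1\le a\|g\|_1,\qquad\|Kg\|_4^2\le b\,\|g\|_\infty\|Kg\|_2.$$

*Then $\|K+K^*\|_{2\to2}\le72\sqrt{ab}$.*

*Proof.* The norm of the self-adjoint operator $K+K^*$ is its spectral radius, which is at most $a$. This settles the case $a<18b$, so assume $a\ge18b$.

Let $\kappa=\|K\|_{2\to2}=\langle f,Kg\rangle$ with $\|f\|_2=\|g\|_2=1$. For $i\in\mathbb Z$, put $f_i=f\,\mathbf 1[2^{i-1}<|f|\le2^i]$ and $\alpha_i=\|f_i\|_2$. Define $g_j$ and $\beta_j$ in the same way. Then

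$$\|f_i\|_\infty\le2^i,\qquad\|f_i\|_1\le2^{1-i}\alpha_i^2,\qquad\|f_i\|_{4/3}\le2^{(1-i)/2}\alpha_i^{3/2},$$

and likewise for $g_j$. The second hypothesis gives $\|Kg_j\|_4^2\le b\,2^j\kappa\beta_j$. By Hölder's inequality,

$$|\langle f_i,Kg_j\rangle|\le\sqrt{2b\kappa}\;2^{(j-i)/2}\alpha_i^{3/2}\beta_j^{1/2}.\tag{2}$$

We also have $\langle f_i,Kg_j\rangle=\langle f_i,(K+K^*)g_j\rangle-\langle g_j,Kf_i\rangle$. Use the first hypothesis on the first term, and (2) with the roles exchanged on the second:

$$|\langle f_i,Kg_j\rangle|\le2a\,2^{i-j}\beta_j^2+\sqrt{2b\kappa}\;2^{(i-j)/2}\beta_j^{3/2}\alpha_i^{1/2}.\tag{3}$$

Along any diagonal $j-i=l$, each of the sums $\sum\alpha_i^{3/2}\beta_j^{1/2}$, $\sum\beta_j^{3/2}\alpha_i^{1/2}$ and $\sum\beta_j^2$ is at most 1, again by Hölder's inequality.

Fix an integer $L\ge0$. Use (2) for $l\le L$ and (3) for $l>L$. Summing the geometric series gives

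$$\kappa\le6\sqrt{2b\kappa}\;2^{L/2}+2a\,2^{-L}\le\frac\kappa2+36b\,2^L+2a\,2^{-L}.$$

Hence $\kappa\le72b\,2^L+4a\,2^{-L}$. Choose $2^L$ within a factor $\sqrt2$ of $\sqrt{a/(18b)}\ge1$. This gives $\kappa\le36\sqrt{ab}$, and $\|K+K^*\|_{2\to2}\le2\kappa$. ∎

### B.3 Decomposition of the error operator

Put $\Delta_s=\Pi_{s-1}-\Pi_s$ and $\bar\Pi_s=(\Pi_{s-1}+\Pi_s)/2$. Expanding the products shows that

$$\Pi_{s-1}T\Pi_{s-1}-\Pi_sT\Pi_s=\Delta_sT\bar\Pi_s+\bar\Pi_sT\Delta_s.$$

Therefore

$$E=K+K^*,\qquad\text{where }K=\sum_{s=1}^m\Delta_sT\bar\Pi_s.\tag{4}$$

The operator $\Delta_s$ projects onto $\psi_s=\sqrt{h_s}\,(\mathbf 1_{A_s}/d(A_s)-\mathbf 1_{B_s}/d(B_s))$. These vectors are orthonormal and have average zero on every root. So $F=Kg$ has average zero on every root, and $\langle F,\psi_s\rangle=\langle T\bar\Pi_sg,\psi_s\rangle$.

The function $\bar\Pi_sg$ is constant on the parts of $\mathcal P_{s-1}$ and bounded by $\|g\|_\infty$. By the definition of the cost,

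$$|F_{A_s}-F_{B_s}|=\Big|\sum_{C\in\mathcal P_{s-1}}\Big(\frac{w(A_s,C)}{d(A_s)}-\frac{w(B_s,C)}{d(B_s)}\Big)(\bar\Pi_sg)_C\Big|\le\epsilon_s\|g\|_\infty.\tag{5}$$

If $\eta=0$, this forces $K=0$. Otherwise Lemma B.1 applies to $F$ with $\omega=\eta\|g\|_\infty$. Lemma B.2 then applies with $a=2$ and $b=6\eta$, and gives $\sigma_1\le72\sqrt{12\eta}\le250\sqrt\eta$. Finally, $SD_\infty\le\sigma_1$ by (1). ∎

## C Proof of Theorem 4.3

**Lemma C.1.** *Every cell $S$ of a hierarchy satisfies $\sum_{S'\subseteq S}h_{S'}\le\frac12d(S)\ln|S|$. If every non-singleton cell has a child with at most $r$ nodes, where $r\ge1$, then also*

$$\sum_{S'\subseteq S}h_{S'}\le\Gamma_r\,d(S),\qquad\Gamma_r=1+\tfrac12\ln r.$$

*Proof.* Let $S$ have children $A,B$, and put $p=d(A)/d(S)$. Since $\ln(1/t)\ge1-t$,

$$\frac{2h_S}{d(S)}=2p(1-p)\le p\ln\frac1p+(1-p)\ln\frac1{1-p}.$$

The first claim follows by induction, because concavity gives $p\ln\frac{|A|}p+(1-p)\ln\frac{|B|}{1-p}\le\ln|S|$.

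For the second claim, consider the maximal cells of size at most $r$ inside $S$. They partition $S$. By the first claim, they and their subcells contribute at most $\frac12d(S)\ln r$. Every other cell $S'\subseteq S$ has one of them as a child $A$, and $h_{S'}\le d(A)$. Distinct cells have distinct children, so these cells contribute at most $d(S)$. ∎

We may assume $\epsilon>0$. Fix an integer $r\ge1$. Call a cell of the merge hierarchy *heavy* if both of its children have more than $r$ nodes. We will remove the heavy cells by a perturbation of low rank.

**Counting heavy cells.** By induction, a cell with more than $r$ nodes that contains $\nu$ heavy cells, possibly including itself, has at least $(\nu+1)(r+1)$ nodes. It was therefore formed by at least $\nu(r+1)$ merges. So the total number of heavy cells is at most $m/(r+1)$.

**A new hierarchy.** Mark all roots and all children of heavy cells. If a marked cell $S$ contains no heavy cell, put $Z(S)=S$.

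Otherwise $S$ contains a unique maximal heavy cell $S'$, since the smallest cell containing two disjoint heavy cells is itself heavy. In this case put $Z(S)=S\setminus S'$. In both cases, $Z(S)$ consists of the nodes whose smallest marked cell is $S$. Thus the nonempty sets $Z(S)$ partition $V$. They will be the roots of a new hierarchy.

If $Z(S)=S$, keep its old subcells. Otherwise, write the chain from $S$ to $S'$ as

$$S=R_0\supset R_1\supset\dots\supset R_q=S',\qquad R_{i-1}=R_i\sqcup L_i.$$

The cell $R_{i-1}$ is not heavy and $|R_i|>r$, so $|L_i|\le r$. Put $U_i=R_i\setminus S'$. Starting from $U_0=Z(S)$, split $U_{i-1}$ into $L_i$ and $U_i$ for $1\le i<q$. This ends at $U_{q-1}=L_q$. Keep the old subcells of every $L_i$.

Every non-singleton cell of the new hierarchy has a child with at most $r$ nodes.

**Sibling differences at most double.** Suppose that the averages of $F$ on old siblings differ by at most $\omega$. Then $|F_{R_{l-1}}-F_{R_l}|\le\omega\,d(L_l)/d(R_{l-1})$. For $1\le i<q$, it follows that

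$$|F_{R_i}-F_{S'}|\le\omega\sum_{l>i}\frac{d(L_l)}{d(R_{l-1})}\le\omega\,\frac{d(U_i)}{d(S')}.$$

Since $R_i=U_i\sqcup S'$, we have $d(U_i)(F_{U_i}-F_{R_i})=d(S')(F_{R_i}-F_{S'})$. Hence $|F_{U_i}-F_{R_i}|\le\omega$ and $|F_{L_i}-F_{U_i}|\le2\omega$. So the averages on new siblings differ by at most $2\omega$.

**The low-rank perturbation.** Let $J$ subtract from a function its average on each new root that lies in an old root containing a heavy cell. On the other roots, let $J$ be the identity. Then $J$ is an orthogonal projection whose $1$-norm and $\infty$-norm are at most 2.

An old root with $\nu\ge1$ heavy cells contains $2\nu+1\le3\nu$ marked cells. Hence $I-J$ has rank at most $3m/(r+1)$. Since $E-JEJ=(I-J)E+JE(I-J)$,

$$\operatorname{rank}(E-JEJ)\le\frac{6m}{r+1}.\tag{6}$$

Put $\tilde K=JKJ$, with $K$ from (4). Then $\tilde K+\tilde K^*=JEJ$ has $1$-norm at most 8.

The function $KJg$ has average zero on every old root, so $\tilde Kg$ has average zero on every new root. By (5), the averages of $KJg$ on old siblings differ by at most $2\epsilon\|g\|_\infty$. The outer $J$ only subtracts a constant on each new root. So the averages of $\tilde Kg$ on new siblings differ by at most $4\epsilon\|g\|_\infty$.

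By Lemma C.1, we can apply Lemma B.1 in the new hierarchy with $\omega=4\epsilon\sqrt{\Gamma_r}\,\|g\|_\infty$. Lemma B.2, with $a=8$ and $b=24\epsilon\sqrt{\Gamma_r}$, then gives

$$\|JEJ\|_{2\to2}\le72\sqrt{192}\,\sqrt\epsilon\,\Gamma_r^{1/4}\le1000\sqrt\epsilon\,\Gamma_r^{1/4}.$$

Given $j\le2m$, take $r=\lfloor6m/j\rfloor$. The rank in (6) is then less than $j$, so $\sigma_j\le\|JEJ\|_{2\to2}$. This proves the singular value bound.

**The spectral distances.** For $k\le\min(N,2m)$, concavity and $k!\ge(k/e)^k$ give

$$\sum_{j\le k}\sigma_j\le k\min\Big\{2,\ 1000\sqrt\epsilon\,\Big(1+\tfrac12\ln\frac{6em}k\Big)^{1/4}\Big\}.$$

By (1), the case $k=1$ bounds $SD_\infty$. Since $E$ has rank at most $2m$, the case $k=\min(n,2m)$ bounds $SD_{\rm part}$. In that case $k\le2\min(n,m)$ and $m/k\le2+m/n$, which gives the stated form. ∎

## D Proof of Proposition 5.2

### D.1 Two facts about bipartite graphs

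**Lemma D.1.** *If all pairs on one side of a connected bipartite graph cost at most $\delta<2$, then the graph is $\delta$-collapsible.*

*Proof.* A merge on that side replaces two normalized weight vectors by a convex combination of them. A merge on the other side adds two coordinates of each vector. Neither operation increases the $\ell_1$ diameter of these vectors.

So a pair of cost at most $\delta$ exists as long as that side has two supernodes. Once it has only one, all pairs on the other side cost zero. In particular, MGC never merges across sides before reaching two supernodes. ∎

**Lemma D.2.** *Let one side $X$ of a bipartite graph have all degrees equal to 1, and let $u$ lie on the other side. If the weights $W(v,u)$, $v\in X$, have mean $\gamma$ and variance $\varsigma^2>0$, then $1-\lambda(2)\ge\varsigma/\sqrt\gamma$.*

*Proof.* Put $f=\mathbf 1_u-\gamma\mathbf 1_{V\setminus X}$. It is orthogonal to the eigenvectors $\mathbf 1_X\pm\mathbf 1_{V\setminus X}$, whose eigenvalues are $\pm1$. We have $\|f\|_2^2=\gamma(1-\gamma)|X|$ and $\|Tf\|_2^2=\varsigma^2|X|$. On the orthogonal complement of those two eigenvectors, the spectrum of $T$ is symmetric about zero. It therefore contains an eigenvalue of at least $\varsigma/\sqrt\gamma$. ∎

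### D.2 The labels and the signal

Write $x+$ and $x-$ for the two one-letter extensions of a word $x$, and call them siblings.

**Lemma D.3.** *The distributions $Q_x$ have the following properties, where $\|\cdot\|_{\ell_1}$ is unweighted.*

1. *$Q_x=(Q_{x+}+Q_{x-})/2$ and $\|Q_{x+}-Q_{x-}\|_{\ell_1}=\rho$.*
2. *If $x,x'$ are not siblings and neither is a prefix of the other, then $\|Q_x-Q_{x'}\|_{\ell_1}\ge5\rho/4$.*
3. *$|Q_x(y)-Q_{x'}(y)|\le\rho/2$ for all $x,x',y$.*

*Proof.* The product distributions $Q_{x+}$ and $Q_{x-}$ differ in a single factor. The two versions of that factor average to the uniform distribution, and differ by $\rho/2$ at exactly two points. This proves the first claim.

For the second, let $j$ be the first position where the words differ. One of them, say $x$, has length greater than $j$. Put

$$\xi=x_je_j\mathbf 1[c_j=x_{j-1}],\qquad\zeta=x_{j+1}e_{j+1}\mathbf 1[c_{j+1}=x_j],\qquad\phi=\xi+\mathbf 1[\xi=0]\,\zeta.$$

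Then $|\phi|\le1$. Under both $Q_x$ and $Q_{x'}$, the variables $\xi,\zeta$ are independent and $\Pr[\xi=0]=1/2$.

Under $Q_x$, both variables have mean $\rho/2$, so $\mathbb E\phi=3\rho/4$. Under $Q_{x'}$, the mean of $\xi$ is $-\rho/2$. The mean of $\zeta$ is zero, because $Q_{x'}$ can bias $e_{j+1}$ only when $c_{j+1}=x'_j=-x_j$. So $\mathbb E\phi=-\rho/2$, and the second claim follows.

For the third, all values lie between $4^{-\ell}(1-\rho)^\ell$ and $4^{-\ell}(1+\rho)^\ell$. This interval has length at most $4^{-\ell}\cdot2\rho\,\ell\,2^{\ell-1}\le\rho/2$. ∎

For a shorter word $x$, let $g(x)$ be the average of the signal over its completions. Since the sine is 1-Lipschitz,

$$|g(x+)-g(x-)|\le2\gamma\theta\le\frac{\pi\delta}{256}\le\frac\rho{40}.\tag{7}$$

Over words of full length, $g$ has mean $\gamma$ by symmetry. Using $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$, its variance is

$$\frac{\gamma^2}2\big(1-\cos^\ell(2\theta)\big)\ge\frac{\gamma^2}2\big(1-e^{-\pi^2/8}\big)\ge\frac{\gamma^2}3.$$

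Lemma D.2 gives $1-\lambda(2)\ge\sqrt{\gamma/3}\ge\frac1{20}\min\{1,\sqrt\delta\,\ell^{1/4}\}$, as claimed.

### D.3 The runs of MGC

Let $[\tau,x]$ be the set of nodes of $X$ that have tag $\tau$ and whose word begins with $x$. By Lemma D.3(1), its normalized weights are given by the formulas defining $W$, applied to the possibly shorter word $x$.

Call a partition *orderly* if:

- $X$ is partitioned into sets $[\tau,x]$;
- the nodes of $Y$ are singletons;
- $u$ and $z$ are either singletons or form the part $\{u,z\}$.

The initial partition is orderly. Consider an orderly partition in which some word is nonempty. The sibling of a longest word is then present with the same tag. By Lemma D.3(1) and (7), each such sibling pair costs at most

$$c_*=\tfrac12(1-\delta)\rho+\tfrac{\rho}{20}<\rho.$$

Every other pair, except possibly $u,z$, costs strictly more than $c_*$. There are four cases.

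- *Same tag, not siblings.* By Lemma D.3(2) and $\delta\le1/2$, the cost is at least $\frac58(1-\delta)\rho\ge\frac12(1-\delta)\rho+\frac\rho{16}$.
- *Different tags $\tau,\tau'$.* By Lemma D.3(3), the coordinates $\tau,\tau'\in Y$ each contribute at least $\frac12(\delta-\rho/2)$. The cost is at least $3\rho/2$.
- *A label and another supernode on its side.* Grouping the coordinates by tag cannot increase the $\ell_1$ distance. After grouping, a label $y$ has normalized weights $(1-\delta)4^{-\ell}+\delta\mathbf 1[\tau=y]$, while $u$, $z$ and $\{u,z\}$ have uniform weights. The cost is at least $2\delta(1-4^{-\ell})\ge3\rho$.
- *Opposite sides.* The cost is 2.

Thus MGC merges either a sibling pair or $u$ with $z$. The cost is at most $c_*<\delta$, and the partition remains orderly.

This continues until every word is empty. At that point all pairs on the side $X$ cost exactly $\delta$, and Lemma D.1 completes the proof. ∎

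## E Proof of Theorem 5.1

Put $\delta=\epsilon/3600$.

**Components of a prescribed size.** For every integer $M\ge3$, there is a $\delta$-collapsible graph $\mathcal H_M$ with at most $M+2$ nodes and

$$1-\lambda(2)\ge\mu_M:=\Phi(\delta,M)/30.$$

For $M<12$, take $\mathrm{Sp}(2,\delta)$, which is $\delta$-collapsible by Lemma D.1. For $M\ge12$, take $\mathcal H(\ell,\delta)$ with $\ell=\lfloor\log_{12}M\rfloor$. Then $8^\ell+4^\ell\le M$ and $\ln(M+2)\le5\ell$. The claim follows from Proposition 5.2, since $20\cdot5^{1/4}<30$.

Our choice of $\delta$ ensures that $\mu_M\ge2\delta$ and $\mu_M\ge\Phi(\epsilon,M)/1800$.

**Padding.** For $p\ge2$ and $p'\ge0$, start with $p$ nodes and weights $(1-\delta)/p+\delta\mathbf 1[i=j]$. Replace one node by $p'+1$ copies, dividing its row and its column equally among them. Call the result $\mathcal R(p,p')$.

Two groups of copies cost zero, and every other pair costs $2\delta$. This remains true as copies are merged. Once all copies are merged, the random walk operator has eigenvalue 1 once and eigenvalue $\delta$ with multiplicity $p-1$.

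**Assembly.** Take $q$ disjoint copies of a $\delta$-collapsible graph on $N_0$ nodes, together with $\mathcal R(p,p')$, where

$$p=n-2q\ge2,\qquad p'=m-q(N_0-2)\ge0.$$

The union has $n+m$ nodes. Pairs in different components cost 2, and the merges that MGC makes within a component form a partial run on that component.

A pair of cost at most $\delta$ therefore exists until every collapsible component has two supernodes and all padding copies are merged. Merges of such cost cannot take any component beyond this state, and reaching it takes exactly $m$ merges. So every run ends in this state and uses costs at most $\delta$. The coarse Laplacian spectrum is

$$0\ \ (q+1\text{ times}),\qquad1-\delta\ \ (p-1\text{ times}),\qquad2\ \ (q\text{ times}).\tag{8}$$

Suppose that the component is $\mathcal H_M$ and that $p-1\ge q$. For $q+2\le i\le2q+1$, we then have $\lambda(i)\le1-\mu_M$ and $\lambda_l(i)=1-\delta$. These indices occur in the partial distance. Hence

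$$SD_\infty\ge\mu_M/2,\qquad SD_{\rm part}\ge q\mu_M/2.$$

The three bounds follow from three choices.

- For $SD_\infty$, take $q=1$ and $M=m$.
- For $SD_{\rm part}$, take $q=\lfloor\min(n-1,m)/3\rfloor$ and $M=\lfloor m/q\rfloor$. Then $p-1\ge q\ge\min(n,m)/6$, $M\ge\max(3,m/n)$ and $p'\ge0$.
- For $SD_{\rm full}$, take $q=1$ and the component $\mathrm{Sp}(k,\delta)$ with $k=\lfloor(m+1)/2\rfloor$. It is $\delta$-collapsible by Lemma D.1 and needs $2k-1\le m$ merges. For $3\le i\le k+1$, we have $\lambda(i)\le1-\sqrt{\delta/2}$ and $\lambda_l(i)\ge1-\delta$. Since $k-1\ge m/4$, this gives $SD_{\rm full}\ge m\sqrt\delta/8$.

**Connectivity.** Add $t>0$ to every off-diagonal weight. There are finitely many partitions and pairs, and each cost is continuous in $t$. For small $t$, every strict inequality between costs at $t=0$ therefore persists, and each cost changes by at most $\delta$.

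Every run on the perturbed graph is then also a run on the unperturbed graph, and its costs are at most $2\delta\le\epsilon$. By (8), no coarse eigenvalue equals 1, so all three distances are continuous at $t=0$. For small $t$, they retain at least half of their values. ∎

## F Proof of Proposition 5.3

Let $\Pi$ average over the supernodes. Two nodes of one supernode are joined by a chain of at most $m$ pairs, so their rows of $T$ differ by at most $m\epsilon$ in $\ell_1$. Thus $(I-\Pi)T$ has $\infty$-norm at most $m\epsilon$. Its $1$-norm is at most 2. By the Schur test, its $2$-norm is at most $\sqrt{2m\epsilon}$. Since

$$E=(I-\Pi)T+\Pi\,\big((I-\Pi)T\big)^*,$$

the upper bound follows from (1).

For the lower bound, put $t=\min(\epsilon/2,1/m)$. Take nodes $v_0,\dots,v_m,u,z$ with $W(v_i,u)=it$ and $W(v_i,z)=1-it$. The graph is connected, and each pair $v_{i-1},v_i$ costs $2t\le\epsilon$. Merging these $m$ pairs leaves a star, so $\lambda_l(2)=1$.

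The weights $W(v_i,u)$ have mean $mt/2$ and variance $t^2m(m+2)/12$. Lemma D.2 gives

$$SD_\infty\ge1-\lambda(2)\ge\sqrt{mt/6}\ge\sqrt{\min\{1,m\epsilon\}/12}.\qquad∎$$
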